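# RECTIFIABILITY OF LAGRANGE MULTIPLIERS FOR STATE-CONSTRAINED ELLIPTIC CONTROL PROBLEMS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed optimal control of the Poisson equation on a planar domain is considered, with pointwise state bounds that are separated from each other and from the boundary values. If the desired state and the bilaplacians of the bounds are locally bounded, the Lagrange multiplier is shown to be the sum of an explicit bounded function and a measure carried by countably many Lipschitz curves. If these data are locally Hölder continuous, the second part has a density with respect to arc length. Nothing is assumed about the active set. The conclusion fails for bounds of class $C^{3,\beta}$, $\beta<1$. The proof rests on a classification of the entire solutions of the planar biharmonic obstacle problem which grow at most cubically and whose Laplacian vanishes on the support of the contact measure.

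2020 *Mathematics subject classification*: primary 49K20; secondary 35R35, 28A75.

*Keywords and phrases*: biharmonic obstacle problem, Lagrange multipliers, nodal domains, rectifiability, state constraints.

## 1. Introduction

We consider the state-constrained model problem

$$\left.\begin{array}{ll}\text{minimize}& J(y,u):=\frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2\\ \text{over}&(y,u)\in H^1_0(\Omega)\times L^2(\Omega),\\ \text{subject to}&-\Delta y=u\quad\text{and}\quad a\le y\le b\quad\text{in }\Omega.\end{array}\right\}\tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a bounded domain which is convex or of class $C^{1,1}$, $\alpha>0$ and $y_d\in L^2(\Omega)$. The bounds $a,b\in C(\bar\Omega)$ satisfy $a<b$ in $\bar\Omega$ and $a<0<b$ on $\partial\Omega$. Either bound may be omitted. We write $\bar y$ for the optimal state and $\mathscr A_a=\{\bar y=a\}$, $\mathscr A_b=\{\bar y=b\}$ for the active sets.

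By Casas [7], the multiplier $\bar\lambda$ of the state constraints is a measure. This low regularity obstructs the analysis of active-set methods in function space, and their iteration counts are observed to grow under mesh refinement [17]. For this reason Hintermüller [14] proves superlinear convergence and mesh independence for the regularized constraint $a\le\epsilon u+y\le b$. His estimate of the regularization error again involves the structure of $\bar\lambda$. One would therefore like to know which measures can occur.

Bergounioux and Kunisch [3] describe $\bar\lambda$ when the active set is assumed to be regular. The multiplier is then a function on the active set plus a line density on its boundary. This is the description used in [14, Section 6]. However, the active set is an unknown of the problem, and even for $C^\infty$ data it can be an arbitrary compact subset of $\Omega$.

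Without such an assumption, one knows for smooth data that $\bar\lambda\in H^{-1}$; see Frehse [11], Casas, Mateos and Vexler [8] and the survey [4]. This excludes point masses, but it allows fractal measures of any positive dimension. Caffarelli and Friedman [5] proved $C^2$ regularity for the planar biharmonic obstacle problem. They also showed that the contact set lies in a $C^1$ curve near points where the solution and the obstacle have different Laplacians. For the remaining points, Aleksanyan [1] obtains a regular free boundary for the zero obstacle, assuming closeness to a one-dimensional solution and non-tangential accessibility of the non-contact set.

In this paper we impose conditions on the data only:

**(A1)** $y_d$, $\Delta^2a$ and $\Delta^2b$ are locally bounded in $\Omega$;

**(A2)** these three functions are locally Hölder continuous in $\Omega$.

Under (A2) we prove that

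$$\bar\lambda=(y_d-a-\alpha\Delta^2a)\chi_{\mathscr A_a}\,dx+(y_d-b-\alpha\Delta^2b)\chi_{\mathscr A_b}\,dx+\theta\,\mathcal H^1|_\Sigma ,\tag{1.2}$$

where $\Sigma\subset\partial\mathscr A_a\cup\partial\mathscr A_b$ is covered by countably many Lipschitz graphs and $\theta$ is integrable. Under (A1) the same formula holds, with the last term replaced by a measure concentrated on such a set $\Sigma$. To our knowledge, fractal parts of $\bar\lambda$ had not been excluded before.

The proof uses several classical ideas: iterated blow-ups at typical points [18], the monotonicity formula of [2] with several phases [9], a stopping-time construction of Lipschitz graphs in the spirit of [10], and the Schwarz function [21]. For second-order problems, planar topological arguments go back to [6]. Theorem 3.4 is a fourth-order counterpart of Sakai's classification of null quadrature domains [20]. The main new ingredient is the family (3.2) of auxiliary functions, whose moduli are subharmonic although the problem has no comparison principle.

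Section 2 reduces the optimality system to a local obstacle problem. Section 3 classifies entire solutions, and Section 4 extracts Lipschitz graphs from almost one-dimensional solutions. Section 5 treats points of quadratic contact. The decomposition (1.2) is proved in Section 6.

## 2. First-order optimality system

Some function in $C_c^\infty(\Omega)$ lies strictly between $a$ and $b$. By [7] there are finite measures $\bar\lambda_a,\bar\lambda_b\ge0$, supported in the disjoint compact sets $\mathscr A_a,\mathscr A_b\subset\Omega$, such that $\bar\lambda=\bar\lambda_b-\bar\lambda_a$ satisfies

$$\alpha(\Delta\bar y,\Delta\varphi)_{L^2}+(\bar y-y_d,\varphi)_{L^2}+\int\varphi\,d\bar\lambda=0\qquad\forall\varphi\in H^2(\Omega)\cap H_0^1(\Omega).\tag{2.1}$$

**DEFINITION 1.** Let $O\subset\mathbb R^2$ be open and $f\in L^\infty_{\rm loc}(O)$. A *solution with load $f$* is a continuous function $w\ge0$ on $O$ such that $\mu:=\Delta^2w-f$ is a nonnegative measure and $w=0$ on $S:=\operatorname{supp}\mu$. It is *entire* if $O=\mathbb R^2$ and $f=0$.

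Under (A1), equation (2.1) provides two such solutions:

$$\begin{aligned}w&=b-\bar y,& \mu&=\bar\lambda_b/\alpha,& f&=\Delta^2b+(\bar y-y_d)/\alpha&&\text{on }\Omega\setminus\mathscr A_a,\\ w&=\bar y-a,& \mu&=\bar\lambda_a/\alpha,& f&=-\Delta^2a-(\bar y-y_d)/\alpha&&\text{on }\Omega\setminus\mathscr A_b.\end{aligned}\tag{2.2}$$

We identify $\mathbb R^2$ with $\mathbb C$, write $\partial,\bar\partial$ for the Wirtinger derivatives, and put

$$z=\Delta w,\qquad v=4\partial^2w .$$

The eigenvalues of $D^2w$ are $(z\pm|v|)/2$. Let $G(x)=|x|^2\log|x|/(8\pi)$. On a disc or square $B\Subset O$ we have $w=G*(\mu|_B)+\psi$ with $\Delta^2\psi=f$, so that $\psi\in C^3(B)$. Hence

$$z(x)=\frac1{2\pi}\int_B(1+\log|x-\xi|)\,d\mu(\xi)+\Delta\psi(x),\qquad v(x)=\frac1{4\pi}\int_B\frac{\overline{x-\xi}}{x-\xi}\,d\mu(\xi)+4\partial^2\psi(x).\tag{2.3}$$

The next lemma is essentially contained in [5, 12]. We include a short proof.

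**LEMMA 2.1.** *Every solution is of class $C^2$, its measure has no atoms, and $z=|v|$ on $S$. For solutions in the disc $B_4$,*

$$\|w\|_{C^2(B_1)}+\mu(B_1)\le C\big(\|w\|_{L^1(B_4)}+\|f\|_{L^\infty(B_4)}\big).\tag{2.4}$$

PROOF. Since $G\in C^1$, we have $w\in C^1$ and $\nabla w=0$ on $S$. The function $z$ in (2.3) is upper semicontinuous. The circular means of $w$ about $x\in S$ are nonnegative, and they are integrals of $z$ against positive kernels. Thus $z(x)\ge0$. In particular, $\log|x-\cdot|$ is $\mu$-integrable. Hence $\mu$ has no atoms, and $v$ is continuous.

The first-order Taylor remainder of $G$ at $x-\xi$ with increment $h$ is at most $C|h|^2(1+|\log|x-\xi||)$. By dominated convergence, $w$ has a second-order expansion at $x\in S$, with coefficients given by (2.3). The quadratic form is nonnegative. It is singular because $x$ is not isolated in $S$. Therefore $z=|v|$ on $S$, so $z|_S$ is continuous. The continuity principle for logarithmic potentials [19, Theorem 3.1.3] shows that $z$ is continuous. Thus $w\in C^2$.

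For (2.4), a test function bounds $\mu(B_3)$, and interior estimates bound $\psi$ in $C^3(B_2)$. By (2.3) this bounds $|v|$ and $z_+$ on $B_2$, as well as $\|z\|_{L^1(B_2)}$. Since $\Delta z=f$ on $\{z<0\}$, the function $z_-+\|f\|_{L^\infty}|x|^2/4$ is subharmonic. This bounds $z_-$ on $B_1$. □

Averaging $G$ over circles gives, whenever $\bar B_r(x)\subset O$,

$$\frac1{2\pi r}\int_{\partial B_r(x)}w=w(x)+\frac{r^2}4z(x)+r^2\int_{B_r(x)}K\Big(\frac{|\xi-x|}r\Big)\,d(\mu+f)(\xi),\tag{2.5}$$

where $8\pi K(s)=(1+s^2)\log(1/s)-(1-s^2)$. The kernel $K$ is positive and decreasing on $(0,1)$, and $K(s)\ge c\log(1/s)$ for $s\le1/2$. Moreover,

$$\int_{B_r(x)}K(|\xi-x|/r)\,d\mu\le\frac1{4\pi}\int_0^r\mu(B_s(x))\,\frac{ds}s.\tag{2.6}$$

By (2.4) and (2.5), an entire solution with $\mu=0$ is a polynomial of degree at most two.

**LEMMA 2.2.** *Let $w_k$ be solutions on sets exhausting $\mathbb C$, locally bounded in $L^1$, whose loads tend to zero locally uniformly. A subsequence converges in $C^1_{\rm loc}$ to an entire solution $w$. Along it, $\mu_k\rightharpoonup\mu$, $z_k\to z$ in $L^2_{\rm loc}$, and $v_k\to v$ locally uniformly. Every point of $S$ is a limit of points of $S_k$. The convergence holds in $C^3_{\rm loc}$ on $\{w>0\}$ and on every open set which is eventually disjoint from $S_k$.*

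PROOF. Estimate (2.4) gives a limit in $C^1_{\rm loc}$, and the identities $w_k\mu_k=0$ pass to the limit. Choose $B$ in (2.3) with $\mu(\partial B)=0$. Split the kernel of $v$ into a continuous part and a bounded part supported in $\{|x-\xi|<\delta\}$. The first contribution converges uniformly. The second is uniformly small for small $\delta$ and large $k$, because $\mu$ has no atoms. The other assertions follow from weak convergence, (2.3) and interior estimates. □

## 3. Entire solutions

We call a solution *pure* if $z=0$ on $S$. By Lemma 2.1, this means that $w$, $\nabla w$ and $D^2w$ vanish on $S$. Throughout this section $w$ is a pure entire solution with

$$\mu\ne0,\qquad w(x)\le C(1+|x|)^3.\tag{3.1}$$

Then $|D^jw|\le C(1+|x|)^{3-j}$ for $j\le2$, by (2.4). A *blow-down* $w_\infty$ is a limit of $R_k^{-3}w(R_k\,\cdot)$ with $R_k\to\infty$. By Lemma 2.2 it is pure, and $|z_\infty|\le C|x|$.

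We need the planar monotonicity formula [2, 9] together with its case of equality.

**LEMMA 3.1.** *Let $m\ge2$. Let $u_1,\dots,u_m\ge0$ be nonzero continuous subharmonic functions on $\mathbb C$ with disjoint positivity sets, and suppose that $u_j\le C(1+|x|)^\kappa$. Then $m\le2\kappa$.*

*If $m=2\kappa$, every sequence $R_k\to\infty$ has a subsequence along which $R_k^{-\kappa}u_j(R_k\,\cdot)$ converges in $L^2_{\rm loc}$ for each $j$. The limit equals $c_jr^\kappa\sin\kappa(\vartheta-\vartheta_j)$, with $c_j>0$, on a sector of opening $\pi/\kappa$, and vanishes elsewhere. These sectors tile the plane.*

PROOF. Put $E_j(r)=\int_{B_r}|\nabla u_j|^2$. Let $\pi/\gamma_j(r)$ be the angle of the longest arc of $\partial B_r\cap\{u_j>0\}$. Then $\sum_j\gamma_j\ge m^2/2$, with equality only if all $\gamma_j=m/2$. Subharmonicity gives $E_j\le\int_{\partial B_r}u_j\partial_ru_j$ for almost every $r$. By Wirtinger's inequality,

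$$E_j'\ge\frac{2\gamma_j}rE_j+\int_{\partial B_r}\Big(\partial_ru_j-\frac{\gamma_j}ru_j\Big)^2 .$$

Consequently $I(r)=\prod_jr^{-m}E_j(r)$ is nondecreasing once it is positive. This part of the argument also applies to functions defined on a disc. Caccioppoli's inequality gives $E_j(r)\le Cr^{2\kappa}$ for large $r$, so $m\le2\kappa$.

If $m=2\kappa$, then $I$ is bounded and $E_j(r)\ge cr^{2\kappa}$. Both $\sum_j\gamma_j-m^2/2$ and $rE_j^{-1}\int_{\partial B_r}(\partial_ru_j-\gamma_ju_j/r)^2$ are therefore integrable at infinity with respect to $dr/r$. The rescaled functions are bounded in $H^1_{\rm loc}$, and it follows that their limits are homogeneous of degree $\kappa$. The limits are nonzero by Caccioppoli's inequality, they are subharmonic, and their pairwise products vanish.

Their angular profiles satisfy $U''+\kappa^2U\ge0$. Each arc of positivity thus has length at least $\pi/\kappa$, with equality only for a sine. Since $m\pi/\kappa=2\pi$, the assertion follows. □

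**LEMMA 3.2.** *We have $z\ge0$, and $w=0$ on $\{z=0\}$. For each component $U$ of $\{z>0\}$, the function $w\chi_U$ is a pure entire solution satisfying (3.1), and its measure has support $\partial U$.*

PROOF. Since $z$ is harmonic off $S$ and vanishes on $S$, both $z_+$ and $z_-$ are subharmonic. The maximum principle and $\mu\ne0$ give $z_+\not\equiv0$.

Suppose that $z_-\not\equiv0$. Lemma 3.1 with $m=2$ and $\kappa=1$ yields a blow-down with $-\Delta w_\infty=c\operatorname{dist}(\cdot,\partial H)$ in a half-plane $H$, where $c>0$. Being nonnegative, $w_\infty$ dominates the Green potential of this density in $H$. That potential is infinite, a contradiction.

On each component $U$ of $\mathbb C\setminus S$ we thus have $z>0$ or $z\equiv0$. By purity, $w\chi_U\in C^2(\mathbb C)$, and its Laplacian $z\chi_U$ is subharmonic. If $z\equiv0$ on $U$, then $w\chi_U$ is a nonnegative harmonic function with a zero, so it vanishes. Otherwise, the minimum principle shows that $z\chi_U$ is not harmonic near any point of $\partial U$. □

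For a unit vector $e$, an affine function $\ell(x)=e\cdot x-t$ and a number $c\ge0$, define

$$\Phi=\ell\,(z+c)-2\,\partial_ew.\tag{3.2}$$

Then $\Delta\Phi=\ell\mu$, while $\Phi=c\ell$ on $S$. Thus $\Phi\,\Delta\Phi\ge0$. Consequently $|\Phi|\chi_D$ is subharmonic for every *nodal domain* $D$, that is, every component of $\{\Phi\neq0\}$. In particular, nodal domains are unbounded.

**PROPOSITION 3.3.** *Suppose that $U=\{z>0\}$ is connected and that $S$ is not contained in a line. Let $x_0\in U$, and let $e$ be a unit eigenvector for the larger eigenvalue of $D^2w(x_0)$. Then $\partial_ew(x_0)\ne0$ and $\nabla z(x_0)\ne0$.*

PROOF. We may take $x_0=0$. In (3.2) choose $c=|v(0)|$ and $\ell(0)=2\partial_ew(0)/(z(0)+c)$. Then $\Phi(0)=0$ and

$$\nabla\Phi(0)=(z(0)+c)e-2D^2w(0)e+\ell(0)\nabla z(0)=\ell(0)\nabla z(0).$$

If the assertion fails, then $\nabla\Phi(0)=0$. We show that this is impossible.

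(1) The function $\Phi$ does not vanish identically in $U$. Otherwise $\ell=0$ on $S$: for $c>0$ this follows from $\Phi=c\ell$ on $S=\partial U$, and for $c=0$ from $\ell\mu=\Delta\Phi=0$.

Hence at least four sectors of alternating sign meet at $0$. They lie in distinct nodal domains. Indeed, a Jordan curve through $0$ joining two sectors within one nodal domain would enclose a nodal domain of the opposite sign. Since $|\Phi|\le C(1+|x|)^2$, Lemma 3.1 shows that there are exactly four nodal domains $D_1,\dots,D_4$.

Along a sequence $R_k\to\infty$ we obtain a blow-down for which

$$\Phi_\infty=(e\cdot x)z_\infty-2\partial_ew_\infty$$

equals $\pm c_jr^2\sin2(\vartheta-\vartheta_j)$, with $c_j>0$, on four quadrants $Q_j$.

(2) We identify $w_\infty$. If $x\in S_\infty$ and $e\cdot x=0$, purity gives $\Phi_\infty(x')=o(|x'-x|)$. By the form of $\Phi_\infty$, this forces $x=0$. Off the line $\{e\cdot x=0\}$ we have $\mu_\infty=\Delta\Phi_\infty/(e\cdot x)$. Hence $S_\infty$ is a possibly empty union of sides of the quadrants.

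If $S_\infty$ were empty, then $0\le z_\infty\le C|x|$ would give $z_\infty=0$, and so $w_\infty=0$. As in Lemma 3.2, $w_\infty$ also vanishes on any component of $\mathbb C\setminus S_\infty$ where $z_\infty\equiv0$. Neither can happen, since $\Phi_\infty\ne0$ almost everywhere.

Thus $z_\infty$ is positive and harmonic in each complementary sector, and it vanishes on the sides. The bound $z_\infty\le C|x|$, valid for small and large $|x|$, forces each opening to be $\pi$. So $S_\infty$ is a line, with tangent $\tau$ and normal $\nu$. By uniqueness for the Cauchy problem, $w_\infty$ is a positive multiple of $|x\cdot\nu|^3$ on each side. Therefore

$$\Phi_\infty=(e\cdot\tau)(x\cdot\tau)\,z_\infty .$$

The signs of $\Phi_\infty$ on the quadrants are $+,+,-,-$ in cyclic order.

(3) We show that these signs must alternate. Let $D_j^R$ be the component of $D_j\cap B_R$ containing the $j$th sector at $0$. Apply the monotonicity of $I$ to the four functions $|\Phi|\chi_{D_j^R}$ on $B_R$. Together with Caccioppoli's inequality, it gives $\int_{D_j^R}\Phi^2\ge c'R^6$ for large $R$, with $c'>0$ independent of $R$.

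Hence $R_k^{-1}D_j^{R_k}$ meets a fixed compact subset of $Q_j\cap B_1$. On compact subsets of $Q_j$ the rescaled functions $\Phi$ converge uniformly, because $w_\infty>0$ there. So, for large $k$, an arc in $D_j^{R_k}$ joins $0$ to a point of $\partial B_{R_k}\cap Q_j$. These four arcs meet only at $0$, and their cyclic order is the same at both ends. The signs on the quadrants therefore alternate, contradicting (2). □

**THEOREM 3.4.** *Let $w$ be a pure entire solution satisfying (3.1). Then one of the following holds.*

(i) *The solution is one-dimensional: for a unit vector $\nu$ and numbers $A_1>0$, $A_2\ge0$, $t_2\le t_1$,*
$$w=\tfrac16A_1(x\cdot\nu-t_1)_+^3+\tfrac16A_2(t_2-x\cdot\nu)_+^3 .$$

(ii) *The set $\{z=0\}$ is a segment, a ray, or the closed convex region bounded by an ellipse or a parabola. In this case $z=O(|x|^{1/2})$ at infinity.*

PROOF. Suppose first that $U=\{z>0\}$ is connected, and put $\Lambda=\mathbb C\setminus U$. The complex-valued function $Y=xz-4\bar\partial w$ is harmonic in $U$, vanishes on $\partial U$, and satisfies $\partial Y=x\,\partial z$. For a conformal map $F$ onto $U$, this gives

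$$\partial(Y\circ F)=F\,\partial(z\circ F).\tag{3.3}$$

(1) *$S$ lies in a line, say $\{x_2=0\}$.* Then $x_2z-2\partial_2w$ is a harmonic polynomial of degree at most two. It vanishes together with its gradient on the infinite set $S$, so it is zero. On the axis this gives $w_{11}=z/2$. Since $w_1=0$ on $S$, the set $S$ has no bounded gap. Thus $U$ is a half-plane, or the complement of a segment or a ray.

In the remaining cases Proposition 3.3 applies. In particular, $\nabla w\ne0$ in $U$, and so $w>0$ there.

(2) *$\Lambda$ has a bounded component $\Lambda_0$.* There are arbitrarily small bounded open neighbourhoods $V$ of $\Lambda_0$ with $\partial V\cap\Lambda=\emptyset$. For small $t_0>0$, the set $\Gamma_{t_0}=V\cap\{w=t_0\}$ is a finite union of smooth closed curves. The flow of $\nabla w/|\nabla w|^2$ transports it to closed level curves $\Gamma_t\subset\{w=t\}$.

At a minimum point of $|\nabla w|^2$ on $\Gamma_t$, the normal $\nu$ and the tangent $\tau$ are eigenvectors of $D^2w$. Since $\partial_\tau w=0$, Proposition 3.3 gives $w_{\nu\nu}>w_{\tau\tau}$. Hence the derivative of $|\nabla w|^2$ along the flow is $2w_{\nu\nu}>z>0$ at that point. Thus $\min_{\Gamma_t}|\nabla w|$ increases, the speed stays bounded, and the flow exists for all $t\ge t_0$.

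The union of $V\cap\{w<t_0\}$ and all the $\Gamma_t$ is open and closed, so it is $\mathbb C$. Therefore $\Lambda\subset V$, and hence $\Lambda=\Lambda_0$.

Let $F$ map $\{|s|>1\}$ conformally onto $U$, fixing $\infty$. Then $z\circ F$ is a positive multiple of $\log|s|$. Since $\mu$ is finite, (2.4)–(2.6) give $Y\circ F=O(|s|\log|s|)$. Hence $Y\circ F$ is a linear combination of $\log|s|$, $s-1/\bar s$ and $\bar s-1/s$. By (3.3), $F(s)=c_1s+c_0+c_{-1}/s$. So $\Lambda$ is bounded by an ellipse.

(3) *All components of $\Lambda$ are unbounded.* Then $U$ is simply connected. Let $F$ map the unit disc conformally onto $U$. We first show that $F$ is bounded near all but finitely many boundary points. The standard facts on conformal maps used below can be found in [13].

Let $d=\operatorname{dist}(\cdot,S)$. Beurling's estimate gives $z\le Cd^{1/2}$ on bounded sets. Hence $z\in C^{0,1/2}_{\rm loc}$, $w\in C^{2,1/2}_{\rm loc}$, and $w+|\nabla w|\le Cd^{3/2}$ on bounded sets. The inequalities of Harnack and Koebe give

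$$z(F(s))\ge c(1-|s|),\qquad d(F(s))\le2(1-|s|)|F'(s)|.$$

For almost every $\xi$ on the circle, $F$ has a finite radial limit $F(\xi)$. Makarov's law of the iterated logarithm [15] implies that $|F'(r\xi)|=o((1-r)^{-1/3})$ for almost every $\xi$. Consequently $(w+|\nabla w|)/z\to0$ along the image of almost every radius.

The function
$$\Psi_R=(|x|^2-R^2)z-4x\cdot\nabla w+4w$$
is harmonic in $U$, vanishes on $\Lambda$, and grows at most cubically. By Lemma 3.1 it has at most six nodal domains. For almost every $\xi$ with $|F(\xi)|\ne R$, a terminal segment of the radius to $\xi$ lies in a nodal domain of $\Psi_R\circ F$, whose sign is that of $|F(\xi)|-R$.

Suppose that $2n$ such points $\xi$ have alternating signs. Grouping them by nodal domain gives a noncrossing partition, and this partition has at least $n+1$ blocks. To see this, note that some block consists of consecutive points and is therefore a singleton. Delete it and one neighbour, and use induction. Thus $n\le5$.

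Except for countably many $R$, the set $\{\xi:|F(\xi)|>R\}$ is therefore a union of at most five arcs, up to a null set. As $R\to\infty$, the closures of these arcs shrink to a finite set $E$. Since $F$ belongs to the Hardy space $H^p$ for $p<1/2$, the function $\log|F|$ is bounded above by the Poisson integral of its boundary values. Hence $F$ is bounded near each boundary point outside $E$. At such points $z\circ F$ and $Y\circ F$ tend to zero.

By Herglotz's theorem, $z\circ F$ is a positive combination of finitely many Poisson kernels. Passing to the upper half-plane, with one of their poles at $\infty$, we may write
$$z(F(s))=\operatorname{Im}\Big(s-\sum_j\frac{c_j}{s-s_j}\Big),\qquad c_j>0,\quad s_j\in\mathbb R.$$
If the sum were not empty, the function $1+\sum_jc_j(s-s_j)^{-2}$ would have a conjugate pair of nonreal zeros. This contradicts $\nabla z\neq0$. Thus $z\circ F=\operatorname{Im}s$.

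Odd reflection extends $Y\circ F$ harmonically to $\mathbb C\setminus E$. By (3.3), $F=2i\,\partial(Y\circ F)$ extends holomorphically to this set. Koebe's growth theorem and $|Y|\le C(1+|x|)^2$ bound the extension by $C(1+|s|)^N|\operatorname{Im}s|^{-N}$ for some $N$. The submean inequality for $|F|^p$ with $p<1/N$ now shows that all singularities, including $\infty$, are at most poles. So $F$ is rational.

The circular means of $Y\circ F$ about a real pole vanish by oddness. Hence the residue of $F$ there is zero, and the pole has order at least two. Also $\infty$ is a pole, because $z\circ F$ is unbounded. Near a boundary pole of order $j$, the image of the half-plane asymptotically covers an angle $j\pi$. By injectivity, the orders add up to at most two. Thus $F$ is a polynomial of degree one or two, and $U$ is a half-plane or the exterior of a parabola or a ray.

(4) In general, apply these results to each component of $\{z>0\}$, using Lemma 3.2. Every component contains a half-plane, and none of the sets in (ii) does. So either there is a single component, or there are two parallel half-planes. On a half-plane $z$ is linear, and the Cauchy data give the formula in (i). In the other cases $z\circ F$ is a multiple of $\log|s|$, or of $\operatorname{Im}s$ with $F$ quadratic. This gives the growth in (ii). □

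## 4. Almost one-dimensional solutions

Call a Borel set $E$ *good for $\mu$* if it is covered by countably many Lipschitz graphs and $\mu|_E\ll\mathcal H^1$.

**PROPOSITION 4.1.** *Let $w_k$ be as in Lemma 2.2, with limit $\frac16(x_2)_+^3+\frac16A_2(-x_2)_+^3$, where $A_2\ge0$. Suppose that $\mu_k(\{z_k>0\}\cap B_8)\to0$. Then there is $c>0$ such that, for large $k$, some set $E_k\subset B_8$ is good for $\mu_k$ and satisfies $\mu_k(E_k)\ge c$.*

PROOF. We mostly omit the index $k$. Put $d=\operatorname{dist}(\cdot,S)$ and $\mu^+=\mu|_{\{z>0\}}$. Choose $\eta_k\to0$ with $\mu_k^+(B_8)/\eta_k\to0$. Let $M>2(1+A_2)$ be a constant independent of $k$, to be specified in step (4).

(1) *The graph.* Call $x\in[-4,4]\times[-1,1]$ *regular* if $x\notin S$ and

$$|\nabla z(x)-e_2|<\tfrac1{10},\qquad\mu(\bar B_\rho(x))<M\rho,\qquad\mu^+(\bar B_\rho(x))<\eta_k\rho\qquad(0<\rho\le1).\tag{4.1}$$

The other points of the rectangle form a compact set $\mathscr B$. Define

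$$\gamma(t)=\max_{p\in\mathscr B}\,(p_2-|t-p_1|),\qquad D=\{|x_1|<2,\ \gamma(x_1)<x_2<\tfrac12\}.$$

The function $\gamma$ is 1-Lipschitz. Compact parts of the rectangle above the axis are eventually regular, and $S_k$ accumulates at every point of the axis. Hence $\gamma\to0$ uniformly on $[-2,2]$.

For $x\in\bar D$, all points of the rectangle in the cone $\{\xi_2-x_2>|\xi_1-x_1|\}$ are regular. In particular, $\mu(B_\rho(x))\le M\rho$ and $\mu^+(B_\rho(x))\le\eta_k\rho$ for $\rho\le1$.

(2) *Flatness above the graph.* For $x\in\bar D\setminus S$ write $\nabla z(x)=A\nu$, with $A>0$ and $|\nu|=1$, and let $d=d(x)$. We claim that, uniformly in $x$ as $k\to\infty$,

$$d^{-3}w(x+d\xi)-\tfrac16A(1+\nu\cdot\xi)^3\to0\ \text{ in }C^3(\bar B_{1/2}),\qquad\text{and eventually }\ \mu(B_{2d}(x))\ge d.\tag{4.2}$$

It suffices to verify this along a subsequence of an arbitrary sequence $x_k$. If $d_k=d(x_k)$ stays away from zero, it follows from Lemma 2.2. Suppose that $d_k\to0$, and set

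$$\rho_k=\max\{d_k,\ |z_k(x_k)|,\ w_k(x_k)^{1/3}\}.$$

Since $|\nabla z_k|\le2$ on the vertical segment above $x_k$, we have $z_k(x_k)\to0$. Thus $\rho_k\to0$.

By (2.4)–(2.6), applied at $x_k$, a subsequence of $\rho_k^{-3}w_k(x_k+\rho_k\,\cdot)$ converges to an entire solution $W$ of at most cubic growth. The bound on $\mu^+$ and the uniform convergence of $v$ give $\int|v_W|\,d\mu_W=0$, so $W$ is pure.

On the upward cone with vertex $0$ we have $|\nabla z_W-e_2|\le1/10$. This excludes quadratic polynomials, and also case (ii) of Theorem 3.4. Hence $W$ has the form (i), and after relabelling the cone lies in $\{\xi\cdot\nu>t_1\}$. In particular, $t_1\le0$. The boundary line belongs to $S_W$, and $W>0$ in this half-plane. Therefore $d_k/\rho_k\to|t_1|$.

If $t_1=0$, then $w_k(x_k)/\rho_k^3\to0$. The gradient bound on the vertical segment also gives $z_k(x_k)/\rho_k\to0$. This contradicts the definition of $\rho_k$. So $t_1<0$, and (4.2) follows.

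As a consequence, $0\le z\le2d$ on $\bar D$ for large $k$.

(3) *Control of the gradient on the graph.* Let $D^*$ be the union of the discs $B_{d(x)/2}(x)$ with $x\in\bar D\setminus S$. On $D^*$ consider $g=\partial z$ and the Schwarz function $\sigma=\bar x-v/g$. By (4.2), $|g|\ge c$ and $|v|\le Cd$ on $D^*$. Since $\bar\partial v=g$,

$$\bar\partial g=\frac f4,\qquad\bar\partial\sigma=\frac{vf}{4g^2}=O(\|f\|_{L^\infty(B_8)}\,d).$$

Subtract from $g$ and $\sigma$ the Cauchy transforms of these right-hand sides over $D^*$. This gives holomorphic functions $\tilde g$ and $\tilde\sigma$, and $\tilde g=g+o(1)$ uniformly.

Let $x\in D$ and $|x'-x|<d(x)/2$. Since $d(\xi)\le d(x)+|\xi-x|$, the increment of $\sigma-\tilde\sigma$ between $x$ and $x'$ is at most

$$C\|f\|_{L^\infty(B_8)}\,|x-x'|\int_{B_8}\frac{d(x)+|\xi-x|}{|\xi-x|\,|\xi-x'|}\,d\xi\le C\|f\|_{L^\infty(B_8)}\,d(x).$$

For the cubic in (4.2), the Schwarz function is $-2\bar\nu-\bar\nu^2\xi$. Cauchy's estimate therefore gives $\tilde\sigma'(x)=-\bar\nu^2+o(1)$. Write $i\bar\nu=e^{i\phi}$ with $|\phi|<1/5$. Since $2g=A\bar\nu$, we obtain two holomorphic functions on $D$:

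$$h_1=\log\tilde\sigma'=2i\phi+o(1),\qquad h_2=\log(2i\tilde g)=\log A+i\phi+o(1).\tag{4.3}$$

The errors are uniform in $D$. Both functions are uniformly bounded, and they tend to zero at each fixed point above the axis.

Fix $\chi\in C_c^\infty((-2,2)\times(-\frac12,\frac12))$ with $\chi\ge0$ and $\chi=1$ on $[-\frac32,\frac32]\times[-\frac14,\frac14]$. For $h=h_1,h_2$, apply Green's formula to $\chi h^2$ above the graph of $\gamma+\delta$, where $\delta>0$. The area integral of $h^2\bar\partial\chi$ tends to zero, uniformly in $\delta$. Taking real parts, we find on this graph

$$\int\chi\,\big[(\operatorname{Re}h)^2-(\operatorname{Im}h)^2-2\gamma'\operatorname{Re}h\operatorname{Im}h\big]\,dt=o(1).$$

Thus, if either the real or the imaginary part of $h$ tends to zero in $L^2(\chi\,dt)$, so does the other. Applied to $h_1$, this gives $\phi\to0$. Applied next to $h_2$, it gives $\log A\to0$. Letting $\delta\downarrow0$ and using Fatou's lemma, we see that the set

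$$T=\{|t|\le\tfrac32:\ t+i\gamma(t)\notin S,\ \ |\nabla z(t+i\gamma(t))-e_2|\ge\tfrac1{20}\}$$

has length $|T|=o(1)$.

(4) *The graph meets $S$ in a large set.* Let $|t|\le1$ and $x=t+i\gamma(t)\notin S$. Choose $p\in\mathscr B$ with $\gamma(t)=p_2-|t-p_1|$. The segment from $p$ to $x$ lies on the graph, and its length is $o(1)$. Integrating $\nabla z$ just above it gives

$$\tfrac12|t-p_1|\le z(p)-z(x)\le2d(p).$$

Hence $p\notin S$ and $|t-p_1|\le4d(p)$. One of the three conditions in (4.1) must fail at $p$.

If the first fails, then (4.2) shows that $T$ contains the interval of radius $d(p)/4$ about $p_1$. If one of the others fails, it does so for some $\rho\ge d(p)$. By Vitali's covering lemma, the set of all these $t$ has length at most

$$C\big(|T|+\mu(B_8)/M+\mu^+(B_8)/\eta_k\big),$$

with an absolute constant $C$. We choose $M>2C\sup_k\mu_k(B_8)$. Then this length is less than one for large $k$.

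The compact set $E=S\cap\{t+i\gamma(t):|t|\le1\}$ therefore satisfies $\mathcal H^1(E)\ge1$. For $x\in E$ and small $\rho$ we have $\rho/\sqrt2\le d(x+i\rho)\le\rho$. Hence (4.2) and step (1) give

$$\rho/\sqrt2\le\mu(B_{3\rho}(x))\le3M\rho .$$

By the density theorem [16, Theorem 6.9], $c\,\mathcal H^1|_E\le\mu|_E\le CM\,\mathcal H^1|_E$. □

## 5. Points of quadratic contact

We turn to the points of $S$ at which $z>0$. The first assertion below is due to Caffarelli and Friedman [5].

**PROPOSITION 5.1.** *Let $w$ be a solution, $x_0\in S$ and $z(x_0)>0$. Near $x_0$, the set $S$ lies in a $C^1$ arc.*

*Suppose in addition that $f$ is locally Hölder continuous and that $\mu(B_r(x_0))/r^2\to\infty$ as $r\to0$. Then, near $x_0$, the set $S$ is a subarc. If $x_0$ is not an endpoint of this subarc, then near $x_0$ the arc is of class $C^{2,1}$ and $\mu$ has a continuous density with respect to arc length.*

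PROOF. By Lemma 2.1 we may take $x_0=0$ and $D^2w(0)=z(0)\,e_2\otimes e_2$. In a small square $P=(-\rho,\rho)^2$, the set $\{w_2=0\}$ is the graph of a $C^1$ function $\gamma$ with $\gamma'(0)=0$. It contains $S\cap P$.

(1) *There are no gaps.* Write $w=G*(\mu|_P)+\psi$. Now $\psi\in C^4(P)$. Differentiation gives $\partial_e^4G(x)=-1/(4\pi|x|^2)$ when $x$ is parallel to the unit vector $e$. By homogeneity, $\partial_e^4G(x)\le-1/(8\pi|x|^2)$ in a double cone about $e$.

Suppose that $p,q\in S\cap B_r$ are distinct and that no point of $S$ lies between them on the graph. Let $L=|q-p|$, $e=(q-p)/L$ and $\varphi(t)=w(p+te)$. If $\rho$ is small, then $p+te-\xi$ lies in the double cone for all $0<t<L$ and $\xi\in S\cap P$. Hence

$$\varphi''''(t)\le C-\frac{\mu(B_r)}{32\pi r^2}<0$$

for small $r$. So $\varphi''$ is strictly concave. It is nonnegative at $0$ and $L$, where $w$ has minima, and is therefore positive in between. This contradicts $\varphi'(0)=\varphi'(L)=0$. Thus $S\cap B_r$ is a subarc.

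(2) *Regularity.* If $0$ is not an endpoint, shrink $P$ so that $S\cap P$ is the whole graph. Put $V(t)=v(t+i\gamma(t))$ and $H(q)=(1-iq)/(1+iq)$. The tangent lies in the kernel of $D^2w$, so $V=-|V|H(\gamma')$. Thus $\gamma'$ is a smooth function of $V$ near $V(0)\ne0$.

For $s<s'\le\rho/2$ and $|t|\le s$, formula (2.3) reads

$$V(t)=\frac1{4\pi}\int_{P\cap\{|\xi_1|\le s'\}}H\Big(\int_0^1\gamma'(\xi_1+\tau(t-\xi_1))\,d\tau\Big)d\mu(\xi)+R(t+i\gamma(t)).$$

Here the derivatives of $R$ of order $j\le2$ are bounded by $C(s'-s)^{-j}$ at the points in question. Fix $h>0$. Let $\omega_j(s)$ be the supremum of the moduli of the $j$th differences of $\gamma'$, with step at most $h$ and nodes in $[-s,s]$. For $j=1$ the formula gives

$$\omega_j(s)\le C_0\,\mu(P)\,\omega_j(s')+Ch^j(s'-s)^{-j},\tag{5.1}$$

where $C_0$ does not depend on $\rho$. Since $\mu$ has no atoms, we may assume that $C_0\mu(P)\le1/8$. Iterating (5.1) along radii whose increments are halved at each step yields $\omega_1(\rho/4)\le Ch$.

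Thus $\gamma'$ and $V$ are Lipschitz continuous near $0$. On a smaller interval the same formula now gives (5.1) with $j=2$, because the products of first differences arising from compositions are $O(h^2)$. It follows that $\gamma'$ and $V$ are of class $C^{1,1}$ near $0$.

On either side of the arc, the continuous function $z$ solves $\Delta z=f$ with boundary values $|V|\in C^{1,1}$. It is therefore $C^1$ up to the arc from each side. The density of $\mu$ is the jump of its normal derivative. □

## 6. Structure of the multiplier

Two more lemmas are needed to reach a one-dimensional solution by successive blow-ups.

**LEMMA 6.1.** *Let $w$ be a solution, $x_0\in S$ and $z(x_0)=0$. Put $\Theta(r)=r^{-j}\mu(\bar B_r(x_0))$. Assume either that $j=2$ and $\limsup_{r\to0}\Theta(r)=\infty$, or that $j=1$, $f=0$ and $\limsup_{r\to0}\Theta(r)>0$.*

*Then there are $r_k\to0$ and $n_k>0$, with $r_k^2/n_k\to0$, such that $w(x_0+r_k\,\cdot)/(n_kr_k^2)$ converges to an entire solution $W$. It satisfies $\mu_W\ne0$ and $W\le C(1+|x|)^{2+j}$.*

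PROOF. Take $x_0=0$. Choose $r_k\to0$ and $R_k\to\infty$ such that $\Theta(r_k)\to\limsup_{r\to0}\Theta(r)$ and $\Theta\le2\Theta(r_k)$ on $[r_k,R_kr_k]$. If the upper limit is infinite, near-maximizers of $\Theta$ on $[\delta,r_0]$, with $\delta\downarrow0$, have these properties. Decrease $r_k$ until $\partial B_{r_k}$ meets $S$. This preserves both properties.

Put $n_k=\int_{B_{2r_k}}K(|\xi|/(2r_k))\,d\mu$. The lower bound for $K$ gives

$$\mu(\bar B_{r_k})+\int_0^{r_k}\mu(B_s)\,\frac{ds}s\le Cn_k .$$

In particular, $r_k^2/n_k\to0$, so the rescaled loads tend to zero. By (2.4)–(2.6) and Lemma 2.2, a subsequence converges to an entire solution $W$ with the stated growth.

The mean of $W$ over $\partial B_2$ equals $4$. Further, $W(0)=v_W(0)=0$, and $W$ has a zero on $\partial B_1$. If $\mu_W=0$, then $W$ is a nonnegative quadratic polynomial. The conditions at $0$ make it a multiple of $|x|^2$, and the zero on $\partial B_1$ makes it vanish. This is a contradiction. □

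**LEMMA 6.2.** *Let $W\ge0$ be biharmonic in a disc $D$ and $C^1$ on $\bar D$, and let $p\in\partial D$. If $W=o(|x-p|^3)$ and $\nabla W=o(|x-p|^2)$ as $x\to p$, then $W=0$ in $D$.*

PROOF. Let $D$ be the unit disc and $p=1$. On the circle put $q=W-\partial_rW$. The biharmonic Poisson formula at the point $r=1-\delta$ reads

$$\frac{4\pi W(r)}{(1-r^2)^2}=(1-r^2)\int_{\partial D}\frac{W(\xi)}{|\xi-r|^4}\,|d\xi|+\int_{\partial D}\frac{q(\xi)}{|\xi-r|^2}\,|d\xi| .$$

The left-hand side is $o(\delta)$, and the first term on the right is $O(\delta\log(1/\delta))$. Since $|\xi-r|^2=\delta^2+r|\xi-1|^2$ and $q=o(|\xi-1|^2)$, the last term equals $Q/r+o(\delta)$, where $Q=\int q\,|\xi-1|^{-2}|d\xi|$.

Letting $\delta\to0$ gives $Q=0$. Dividing by $\delta$ then gives $\int W|\xi-r|^{-4}|d\xi|\to0$, so $W=0$ on $\partial D$. The same argument applies to every smaller disc in $D$ that is tangent at $p$. □

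**THEOREM 6.3.** *Let $w$ be a solution with load $f\in L^\infty_{\rm loc}(O)$ on an open set $O\subset\mathbb R^2$. Then*
$$\mu=-f\chi_{\{w=0\}}\,dx+\mu_s,$$
*where $\mu_s$ is concentrated on countably many Lipschitz graphs. If $f$ is locally Hölder continuous, then $\mu_s\ll\mathcal H^1$.*

PROOF. Let $\mu_s$ be the singular part of $\mu$ with respect to Lebesgue measure.

(1) *The absolutely continuous part.* Almost every $x\in\{w=0\}$ is a density point of this set, and satisfies $(\mu+f)(B_r(x))=c\pi r^2+o(r^2)$, where $c$ is the density of $\mu+f$ at $x$. At such a point $z(x)=0$. By (2.5), the circular means of $w$ equal $cr^4/64+o(r^4)$.

Estimate (2.4) gives $|\nabla w|\le Cr^3$ on $B_r(x)$. Since $x$ is a density point of the zero set, $w=o(r^4)$ on $B_r(x)$. Hence $c=0$. As $\mu$ vanishes on $\{w>0\}$, this identifies its absolutely continuous part.

(2) *The singular part.* Countable unions of good sets are good. By exhaustion there is a good set $\Sigma$ which contains every good set up to a $\mu$-null set. Put $N=\Sigma\cup\{z>0\}$. We claim that

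$$\mu_s(O\setminus N)=0.\tag{6.1}$$

Otherwise the differentiation theorem for Radon measures [16, Chapter 2] gives $x_0\in S\setminus N$ such that

$$\frac{\mu(B_r(x_0))}{r^2}\to\infty,\qquad\frac{\mu(N\cap B_r(x_0))}{\mu(B_r(x_0))}\to0\qquad\text{as }r\to0.\tag{6.2}$$

Let $\mathscr T$ be the set of entire solutions that are limits of $w_k=w(x_k+r_k\,\cdot)/(n_kr_k^2)$, where

$$x_k\to x_0,\qquad r_k\to0,\qquad\frac{r_k^2}{n_k}\to0,\qquad\frac{\mu(N\cap B_{Rr_k}(x_k))}{n_k}\to0\quad\text{for every }R.\tag{6.3}$$

The measure of $w_k$ is $\mu_k(E)=\mu(x_k+r_kE)/n_k$. The set $\mathscr T$ is invariant under translations, dilations and positive multiples. By a diagonal argument it is closed under locally uniform limits. Its elements are pure, since $v=0$ on $S\setminus N$ and $v_k$ converges locally uniformly.

By (6.2) and Lemma 6.1 with $j=2$, there is $W_1\in\mathscr T$ with nonzero measure. Take the largest disc, centred at a point where $W_1>0$, that avoids $S_{W_1}$. Let $p\in S_{W_1}$ lie on its boundary. If $\mu_{W_1}(B_r(p))=o(r)$, then (2.4)–(2.6) would give the hypotheses of Lemma 6.2, and $W_1$ would vanish in the disc. So Lemma 6.1 applies at $p$ with $j=1$. It gives $W_2\in\mathscr T$ satisfying (3.1).

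By Theorem 3.4, $S_{W_2}$ contains an open analytic arc. On each side of this arc, $\Delta W_2$ is smooth up to the arc. By Hopf's lemma it has a positive normal derivative on at least one side. A further blow-up at a point of the arc shows that, in suitable coordinates,

$$\tfrac16(x_2)_+^3+\tfrac16A_2(-x_2)_+^3\in\mathscr T\qquad\text{for some }A_2\ge0.$$

Apply Proposition 4.1 to a sequence (6.3) with this limit. The sets $x_k+r_kE_k$ are good for $\mu$, so they lie in $\Sigma\subset N$ up to null sets. Hence $\mu(N\cap B_{8r_k}(x_k))\ge cn_k$. This contradicts (6.3) and proves (6.1).

By Proposition 5.1, $S\cap\{z>0\}$ is covered by countably many $C^1$ arcs. Together with (6.1), this proves the first assertion.

Now let $f$ be locally Hölder continuous. At $\mu_s$-almost every point we have $\mu(B_r)/r^2\to\infty$. The endpoints occurring in Proposition 5.1 form a discrete, hence countable, set, which is $\mu$-null. Thus $\mu_s$-almost every point of $\{z>0\}$ has a neighbourhood in which $S$ is good. So $\mu_s$ is concentrated on $\Sigma$. □

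**THEOREM 6.4.** *Consider the planar problem (1.1) under the standing assumptions of Section 1. If* (A1) *holds, then*

$$\bar\lambda=(y_d-a-\alpha\Delta^2a)\chi_{\mathscr A_a}\,dx+(y_d-b-\alpha\Delta^2b)\chi_{\mathscr A_b}\,dx+\bar\lambda_s .$$

*The measure $\bar\lambda_s$ has no atoms. It is concentrated on a Borel set $\Sigma\subset\partial\mathscr A_a\cup\partial\mathscr A_b$ which is covered by countably many Lipschitz graphs.*

*If* (A2) *holds, then $\bar\lambda_s=\theta\,\mathcal H^1|_\Sigma$ with $\theta\in L^1(\Sigma,\mathcal H^1)$, where $\theta\le0$ on $\mathscr A_a$ and $\theta\ge0$ on $\mathscr A_b$.*

PROOF. Apply Lemma 2.1 and Theorem 6.3 to the solutions (2.2). Since $\bar y\in H^2(\Omega)$ is Hölder continuous, their loads are locally bounded under (A1) and locally Hölder continuous under (A2). In the interior of an active set we have $\mu=-f\,dx$, so the singular part lies on its boundary. Finally, $\mathcal H^1|_\Sigma$ is $\sigma$-finite, and the Radon–Nikodym theorem provides $\theta$. □

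**REMARK 1.** Assumption (A1) admits bounds of class $C^{3,1}$, and this is sharp in the Hölder scale. Let $0<\beta<1$. Take a nonzero measure $\lambda\ge0$, supported on a compact Lebesgue null set in $\Omega$, with $\lambda(B_r(x))\le Cr^{1+\beta}$ for all $x$ and $r$. Such a measure vanishes on every Lipschitz graph, and $G*\lambda\in C^{3,\beta}_{\rm loc}$.

Let $\bar y$ solve (2.1) with $y_d=0$ and $\bar\lambda=\lambda$. Put $b=\bar y+\varphi$, where $\varphi\ge0$ is smooth and vanishes exactly on $\operatorname{supp}\lambda$, and omit the lower bound. Then $b\in C^{3,\beta}_{\rm loc}(\Omega)$. By convexity, $\bar y$ is optimal and $\lambda$ is its multiplier.

**REMARK 2.** Condition (6.8) of [14], under which the Lavrentiev error is estimated there, requires $\bar y$ to minimize the Lagrangian formed with the absolutely continuous part of $\bar\lambda$ alone. By (2.1), it is equivalent to $\bar\lambda_s=0$. For problem (1.1) with one bound and (A2), it therefore fails exactly when the line density in (1.2) is nonzero.

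## 7. Conclusions

For the planar Poisson problem with data satisfying (A2), the multiplier of the state constraints always consists of an explicit area density and a line density, whatever the shape of the active set. Under (A1), its singular part still lies on countably many curves.

We do not claim that $\Sigma$ has finite length or that the whole free boundary is rectifiable. The proof uses two dimensions in the count of nodal domains and in the holomorphic functions (4.3). It leaves open the three-dimensional problem, operators with variable coefficients, and the absolute continuity of $\bar\lambda_s$ with respect to arc length under (A1) alone.
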